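# Global Convergence and Sharp Complexity of the Effective Dai-Liao Conjugate Gradient Method without Convexity

Claude

*Autonomous unpublished manuscript*

The convergence theorem of Ivanov et al. for the Effective Dai-Liao (EDL) conjugate gradient method with backtracking gives $\liminf\|g_k\|=0$ for uniformly convex functions with a Lipschitz gradient. Both hypotheses are removed here. The same conclusion is proved for every continuously differentiable function with a bounded level set, and for every bounded nonnegative choice of the parameter $t$. The only addition to the method is that its coefficient is set to zero when its denominator is not positive, which never happens for strictly convex functions. For functions that are bounded below and have a $\nu$-Hölder gradient, the worst-case number of EDL iterations needed to reach $\|g_k\|<\varepsilon$ has the exact order $\varepsilon^{-(1+1/\nu)(2+1/\nu)}$. With a fixed $t\in(0,1]$ in place of the EDL parameter, this number is exponential in $\varepsilon^{-2}$. For convex functions with a Lipschitz gradient and a bounded level set, the rate $O(1/k)$ is obtained. Under uniform convexity, the convergence is linear, with an iteration bound linear in the condition number.

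## 1. Introduction and Background Results

We consider the problem
$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$
for a continuously differentiable $f$ with finite infimum $f^*$. Write $g=\nabla f$, $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{2}$$
Dai and Liao (DL) [1] introduced the coefficient
$$\beta_k^{\rm DL}=\frac{g_k^Ty_{k-1}-t\,g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}. \tag{3}$$
The best choice of $t$ is one of Andrei's open problems [2]. Many rules are reviewed in [3, 4].

Ivanov, Stanimirović, Shaini, Ahmad, and Wang [5] used a variant of (3) whose numerator goes back to [6–8]:
$$\beta_k(t)=\frac{\|g_k\|^2-(\|g_k\|/\|g_{k-1}\|)\,|g_k^Tg_{k-1}|-t\,g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}. \tag{4}$$
Their EDL method takes $t=t_k^*$, where
$$t_k^*=\frac{\|g_k\|^2}{\max\{1,d_{k-1}^Tg_k\}+\max\{0,d_{k-1}^Tg_k\}+\|g_k\|^2}, \tag{5}$$
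so that $0<t_k^*\le\min\{1,\|g_k\|^2\}$. The step size comes from Algorithm 1.

> **Algorithm 1** (backtracking). Given $0<\omega<1/2$ and $0<\varphi<1$, let $\alpha_k$ be the first $\alpha$ among $1,\varphi,\varphi^2,\dots$ for which $f(x_k+\alpha d_k)\le f_k+\omega\alpha g_k^Td_k$.

The main theorem of [5] states that $\liminf\|g_k\|=0$ if the level set is bounded, the gradient is Lipschitz near it, and $f$ is uniformly convex.

Earlier results that avoid convexity follow two directions. The first uses a line search with a curvature condition. This includes the truncated method of [1] and the methods of [9]. It also includes the result closest to ours, by Yao, Lu, and Wei [8], which treats (4) without the absolute value under the strong Wolfe conditions. These works assume a Lipschitz gradient. Li, Ni, and Zhang [10] remove that assumption for a specially modified CG method with Wolfe steps.

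The second direction keeps an Armijo-type search but changes the method. The direction is redesigned in [11, 12], and restart tests enforcing sufficient descent and a bound on $\|d_k\|$ give the complexity $O(\varepsilon^{-2})$ in [13]. For the modified Hestenes-Stiefel method of [14], the result with the standard Armijo search assumes uniform convexity, as in [5].

Rates on convex problems are known for other CG methods. The Polak-Ribière-Polyak and Fletcher-Reeves methods with exact searches are analyzed on strongly convex functions in [15]. Accelerated rates are obtained in [16] by adding accelerated gradient steps.

We show that (4) with plain backtracking needs neither convexity nor a Lipschitz gradient, provided that $\beta_k=0$ is taken when $d_{k-1}^Ty_{k-1}\le0$. Arbitrarily small positive denominators are allowed, and no angle or sufficient descent test is made. We also find a theoretical reason to prefer (5). Within the family $t_k=T\|g_k\|^q$, where $0<T\le1$ and $0\le q\le2$, the worst-case complexity is polynomial only for $q=2$. The rule (5) obeys this quadratic bound.

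Section 2 proves global convergence and upper complexity bounds. Section 3 gives rates for convex functions. Section 4 constructs functions on which the bounds of Section 2 are attained, and Section 5 concludes.

## 2. The EDL Method and Its Convergence

Algorithm 2 states the method for arbitrary parameters $t_k\ge0$.

> **Algorithm 2.** Given $x_0$, set $k=0$ and $d_0=-g_0$.
> 1. If $g_k=0$, stop.
> 2. Find $\alpha_k$ by Algorithm 1 and set $x_{k+1}=x_k+\alpha_kd_k$.
> 3. If $d_k^Ty_k>0$, set $\beta_{k+1}=\beta_{k+1}(t_{k+1})$ by (4). Otherwise, set $\beta_{k+1}=0$.
> 4. Set $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$, increase $k$, and return to Step 1.

Some convention in Step 3 is unavoidable. Formula (4) is undefined when $d_k^Ty_k=0$, and it gives an ascent direction when $d_k^Ty_k<0$ and $g_{k+1}^Tg_k=0$. Under the hypotheses of [5], $d_k^Ty_k$ is always positive, so Algorithm 2 with $t_k=t_k^*$ generates exactly the EDL iterates.

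**Assumption 1.** The function $f$ is continuously differentiable and bounded below. For each $\eta>0$ there is $\rho(\eta)>0$ such that
$$\|g(x)-g(z)\|\le\eta\quad\text{whenever } x\in\mathcal M \text{ and } \|x-z\|\le\rho(\eta), \tag{6}$$
where $\mathcal M=\{x: f(x)\le f_0\}$.

By compactness, every continuously differentiable $f$ with bounded $\mathcal M$ satisfies Assumption 1.

As in the analysis of Dai and Yuan [17], we normalize each direction by its slope. Put
$$G_k=\|g_k\|,\qquad P_k=-g_k^Td_k,\qquad m_k=d_k/P_k,\qquad \delta_k=\alpha_kP_k.$$
Then $g_k^Tm_k=-1$ and $s_k=\delta_km_k$. With $\Delta=f_0-f^*$, Algorithm 1 gives
$$f_{k+1}\le f_k-\omega\delta_k,\qquad \sum_k\delta_k\le S:=\Delta/\omega. \tag{7}$$
Define also
$$c_k=\frac{|g_{k+1}^Tg_k|}{G_{k+1}G_k},\qquad \sigma_k=-g_{k+1}^Tm_k,\qquad \tau_k=\frac{t_{k+1}\delta_k}{G_{k+1}^2}.$$
Since $\|y_k\|\ge G_k\sqrt{1-c_k^2}$,
$$c_k<1/2\quad\Longrightarrow\quad\|y_k\|>G_k/2. \tag{8}$$
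Step $k$ is called *regular* if $c_k\ge1/2$ and $\tau_k\le1/4$.

**Lemma 2.** *Let $P_k>0$ and $g_{k+1}\ne0$, and put $\mu_k=\beta_{k+1}P_k/P_{k+1}$. Then $P_{k+1}>0$, $P_{k+1}\ge c_kG_{k+1}^2$, and*
$$\|m_{k+1}\|^2\le G_{k+1}^{-2}+\mu_k^2\|m_k\|^2,\qquad |\mu_k|\le1+\tau_k. \tag{9}$$
*If step $k$ is regular, then $-1/4\le\mu_k<1$ and*
$$\|m_{k+1}-\mu_km_k\|\le\frac{4(1-\mu_k)}{G_{k+1}},\qquad \|m_{k+1}\|\le\max\Big\{\|m_k\|,\frac4{G_{k+1}}\Big\}. \tag{10}$$
*If in addition $\mu_k>1/2$, then $0<1-\sigma_k\le4(1-\mu_k)$.*

*Proof.* We drop the index of $c,\sigma,\tau,\mu$ and write $G=G_{k+1}$. Note that $d_k^Ty_k=P_k(1-\sigma)$. If $\sigma\ge1$, then $\mu=0$, $P_{k+1}=G^2$, and $\|m_{k+1}\|=1/G$, so all claims hold.

Let $\sigma<1$, and put $a=c-\tau\sigma$ and $E=1-a\sigma$. From (4),
$$d_{k+1}=-g_{k+1}+\frac{G^2(1-a)}{1-\sigma}\,m_k,\qquad P_{k+1}=\frac{G^2E}{1-\sigma}. \tag{11}$$
Since $E=c(1-\sigma)+(1-c)+\tau\sigma^2>0$, both claims about $P_{k+1}$ follow. Moreover,
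$$m_{k+1}=\mu m_k-\frac{g_{k+1}}{P_{k+1}},\qquad \mu=\frac{1-a}{E},\qquad 1-\mu=\frac{a(1-\sigma)}{E}=\frac{aG^2}{P_{k+1}}. \tag{12}$$
The component of $m_{k+1}$ along $g_{k+1}$ has length $1/G$. Its orthogonal component is $\mu$ times that of $m_k$. This proves the first part of (9).

If $0\le\sigma<1$, then $-\tau\le a\le1$ and $E\ge1-\sigma$, so $0\le\mu\le1+\tau$. If $\sigma<0$, then $E\ge1+\tau\sigma^2$, so
$$-\frac{\sqrt\tau}{2}\le-\frac{\tau|\sigma|}{1+\tau\sigma^2}\le\mu\le1-c. \tag{13}$$
This completes (9).

At a regular step, $a\ge1/4$ and $\mu\ge-1/4$. By (12), $\mu<1$ and $\|m_{k+1}-\mu m_k\|=(1-\mu)/(aG)$, which gives the first part of (10). The second part follows from the first if $\mu\ge0$. If $\mu<0$, it follows from $\|m_{k+1}\|\le1/G+\|m_k\|/4$.

Finally, if $\mu>1/2$, then (13) forces $\sigma\ge0$. Hence $E\le1$ and $1-\sigma=(1-\mu)E/a\le4(1-\mu)$. ∎

Since $P_0=G_0^2$, every $d_k$ is a descent direction, and Algorithm 2 is well defined.

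By (8) and (10), a large $\|m_k\|$ can grow only if the gradient changes substantially or $\tau_k>1/4$. The next lemma counts such steps. This treatment of short steps is related to Property (*) of Gilbert and Nocedal [18], although here $\beta_{k+1}$ may be arbitrarily large after a short step.

**Lemma 3.** *Let Assumption 1 hold. Suppose that $G_k\ge\varepsilon>0$ for $0\le k\le N$ and that $\sum_{k<N}\tau_k\le\Theta$. Then*
$$\max_{k\le N}\|m_k\|\le A:=e^{2\Theta}\Big(\frac4\varepsilon+\frac{S}{\varepsilon^2\rho(\varepsilon/2)}\Big), \tag{14}$$
$$N\le\frac{2S}{\varepsilon^2}+\frac{SA}{\rho(\varepsilon/2)}+\frac{SA}{\varphi\,\rho(1/(2A))}. \tag{15}$$

*Proof.* Let $\bar A=\max_{k\le N}\|m_k\|$, and let $J$ be the number of $k<N$ with $c_k<1/2$. For each such $k$, (6) and (8) give $\delta_k\bar A\ge\|s_k\|>\rho(\varepsilon/2)$. By (7),
$$J\le S\bar A/\rho(\varepsilon/2). \tag{16}$$
At most $4\Theta$ steps have $\tau_k>1/4$, so at most $J+4\Theta$ steps are not regular.

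Put $V_k=\max\{\varepsilon^2\|m_k\|^2,16\}$, so that $V_0=16$. By Lemma 2, $V_{k+1}\le V_k$ at regular steps, and $V_{k+1}\le(1+\tau_k)^2V_k+1$ at all steps. Therefore
$$\varepsilon^2\bar A^2\le e^{2\Theta}\big(16+4\Theta+S\bar A/\rho(\varepsilon/2)\big).$$
For nonnegative numbers, $u^2\le b+b'u$ implies $u\le\sqrt b+b'$. Since $\sqrt{16+4\Theta}\le4e^\Theta$, we obtain (14).

If $\alpha_k<1$, the point $x_k+(\delta_k/\varphi)m_k$ was rejected. By the mean value theorem, some $z$ between this point and $x_k$ satisfies $g(z)^Tm_k>-\omega$. Thus $(g(z)-g_k)^Tm_k>1/2$, and $\|g(z)-g_k\|>1/(2A)$. By (6),
$$\delta_kA/\varphi\ge\|z-x_k\|>\rho(1/(2A)).$$
By (7), the last term in (15) bounds the number of these steps.

If $\alpha_k=1$, then $\delta_k=P_k\ge\varepsilon^2/2$, unless $k\ge1$ and $c_{k-1}<1/2$. So at most $2S/\varepsilon^2+J$ steps have $\alpha_k=1$. Together with (16), this proves (15). ∎

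The main result follows.

**Theorem 4.** *Let $f$ be continuously differentiable with bounded level set $\mathcal M$ or, more generally, let Assumption 1 hold. Let $0\le t_k\le T$ for all $k$, as is the case for $t_k=t_k^*$. Then Algorithm 2 either stops at a stationary point or satisfies*
$$\liminf_{k\to\infty}\|g_k\|=0. \tag{17}$$

*Proof.* Otherwise there is $\varepsilon>0$ with $G_k\ge\varepsilon$ for all $k$. By (7), Lemma 3 applies to every $N$ with $\Theta=TS/\varepsilon^2$. The right-hand side of (15) does not depend on $N$, which is a contradiction. ∎

Let $N(\varepsilon)$ be the first $k$ with $G_k<\varepsilon$. Consider the Hölder condition, for some $0<\nu\le1$,
$$\|g(x)-g(z)\|\le L\|x-z\|^\nu,\qquad x,z\in\mathbb R^n. \tag{18}$$

**Theorem 5.** *Let $f$ be bounded below and satisfy (18). Let $0\le t_k\le T\|g_k\|^q$ with $0\le q\le2$. There is a constant $C$, depending only on $L,\nu,\Delta,T,q,\omega,\varphi$, such that for $0<\varepsilon\le1$,*
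$$N(\varepsilon)\le\begin{cases}C\varepsilon^{-(1+1/\nu)(2+1/\nu)},&q=2,\\ \exp(C\varepsilon^{q-2}),&q<2.\end{cases} \tag{19}$$
*The first bound applies to the EDL parameter $t_k^*$.*

*Proof.* Apply Lemma 3 to any $N<N(\varepsilon)$, with $\rho(\eta)=(\eta/L)^{1/\nu}$ and $\Theta=TS\varepsilon^{q-2}$. Then $4/\varepsilon\le A\le Ce^{2\Theta}\varepsilon^{-2-1/\nu}$, and each term of (15) is at most $CA^{1+1/\nu}$. For $q=2$, the number $\Theta$ does not depend on $\varepsilon$. For $q<2$, the power of $\varepsilon$ is absorbed in the exponential. ∎

## 3. Convergence Rates on Convex Functions

Throughout this section, $f$ is convex and bounded below, and (18) holds with $\nu=1$ and, without loss of generality, $L\ge1$. We assume $0\le t_k\le\min\{1,G_k^2\}$, which covers $t_k^*$. The letter $C$ denotes constants that depend only on $\omega$ and $\varphi$.

By [19, Theorem 2.1.5], such a function satisfies
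$$\frac{\|g(z)-g(x)\|^2}{2L}\le f(z)-f(x)-g(x)^T(z-x)\le\frac L2\|z-x\|^2.$$
We use three consequences:
$$\|g(x_k+\lambda m_k)-g_k\|^2\le2L\lambda\quad\text{if } f(x_k+\lambda m_k)\le f_k, \tag{20}$$
$$\|y_k\|^2\le Ls_k^Ty_k=L\delta_k(1-\sigma_k), \tag{21}$$
$$\delta_k\ge\frac{\varphi}{L\|m_k\|^2}\quad\text{if }\alpha_k<1. \tag{22}$$
The last one is the upper inequality at the rejected point $x_k+(\delta_k/\varphi)m_k$.

Put
$$\Gamma_k=\min_{j\le k}G_j,\qquad w_k=\Gamma_k\|m_k\|,\qquad \gamma=\varphi/64,\qquad \eta=\varphi/100.$$
Step $k$ is called *productive* if $\delta_k>\gamma\Gamma_k^2/L$. It is called *idle* if it is not productive and $\alpha_k<1$.

If step $k$ is not productive, (20) gives $\|y_k\|\le G_k/2$. Hence $c_k\ge1/2$ and $\tau_k\le4\gamma\le1/4$, so the step is regular. Then $P_{k+1}\ge G_{k+1}^2/2$, so step $k+1$ is either productive or idle. Step $0$ is also either productive or idle.

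At an idle step, (22) gives $w_k\ge8$. By Lemma 2, $w_{k+1}\le\mu_kw_k+4(1-\mu_k)$ if $\mu_k\ge0$, and $w_{k+1}\le1+w_k/4$ if $-1/4\le\mu_k<0$. In both cases,
$$w_{k+1}\le\frac{1+\mu_k}{2}\,w_k\le e^{-(1-\mu_k)/2}w_k. \tag{23}$$
This is of little use when $\mu_k$ is close to $1$. In that case, a rejected trial point forces the following steps to shrink.

**Lemma 6.** *Let steps $i,\dots,j-1$ be idle, where $i<j$, and let $\sum_{l=i}^{j-1}(1-\mu_l)\le\eta$. Then $\Gamma_j\ge\Gamma_i/2$ and*
$$\delta_j\le\frac2\varphi\Big(1-\frac\varphi2\Big)^{j-i}\delta_i. \tag{24}$$

*Proof.* By Lemma 2, $\sum_{l=i}^{j-1}(1-\sigma_l)\le4\eta$, and in particular $\sigma_i\ge3/4$. Let $\psi(\lambda)=f(x_i+\lambda m_i)-f_i+\omega\lambda$. Convexity gives $f_i\ge f_{i+1}+\sigma_i\delta_i$, so $\psi(\delta_i)\le-\delta_i/4$. Since $\alpha_i<1$, we have $\psi(\delta_i/\varphi)>0$.

Fix a zero $\lambda\in(\delta_i,\delta_i/\varphi)$ of $\psi$, and put
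$$z=x_i+\lambda m_i,\qquad \kappa_l=\omega+g(z)^Tm_l.$$
By convexity, $\kappa_i=\psi'(\lambda)\ge\varphi/4$. Also $2L\lambda\le G_i^2/4$, so $\|g(z)\|\le3G_i/2$ by (20).

We prove by induction on $r=i,\dots,j$ that $\sum_{l=i}^r\delta_l\le2\lambda$. This is clear for $r=i$. Assume it for some $r<j$. For $i\le l\le r$, (21) and the Cauchy-Schwarz inequality give
$$\|g_{l+1}-g_i\|\le(2L\lambda\cdot4\eta)^{1/2}\le G_i/2. \tag{25}$$
Thus $\|g(z)\|\le3G_{l+1}$, and (10) yields $\kappa_{l+1}\ge\mu_l\kappa_l-12(1-\mu_l)$. Iterating,
$$\kappa_l\ge(1-\eta)\kappa_i-12\eta\ge\kappa_i/2,\qquad i\le l\le r+1.$$
By (7) and convexity,
$$f_i-\omega\sum_{l=i}^{r+1}\delta_l\ge f_{r+2}\ge f(z)+g(z)^T(x_{r+2}-z)=f_i-\lambda\kappa_i+\sum_{l=i}^{r+1}\delta_l(\kappa_l-\omega).$$
Hence $\sum_{l=i}^{r+1}\delta_l\kappa_l\le\lambda\kappa_i$, which completes the induction. Now (25) gives $\Gamma_j\ge\Gamma_i/2$.

Put $U_l=\sum_{r=l}^j\delta_r$. The argument applies with any $l\in[i,j)$ in place of $i$, so $U_l\le2\delta_l/\varphi$. Thus $U_{l+1}\le(1-\varphi/2)U_l$, and (24) follows because $\delta_j=U_j$. ∎

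**Lemma 7.** *If $g_0,\dots,g_K\ne0$ and exactly $J$ of the steps $0,\dots,K-1$ are productive, then $K\le C(1+\Delta^2+J)$.*

*Proof.* A step that is neither productive nor idle follows a productive one. So at most $2J$ steps are not idle. Since $t_{k+1}\le G_{k+1}^2$, we have $\sum\tau_k\le S$.

Let $W_k=\max\{w_k,4\}$ and $\Psi_k=\ln^2W_k$. We have $W_0=4$. Idle steps do not increase $W_k$, and (9) gives $W_{k+1}\le(1+\tau_k)W_k+1$ at every step. Hence
$$(1+\tau_k)W_k\le\bar W:=e^S(4+2J),\qquad k<K.$$
The derivative of $\ln^2u$ is less than $1$. So a step that is not idle raises $\Psi_k$ by at most $2\tau_k\ln\bar W+1$. The total decrease of $\Psi_k$ over idle steps is therefore at most
$$\Psi_0+2J+2S\ln\bar W. \tag{26}$$

Scan the idle steps in order, and cut them into blocks of consecutive indices $i,\dots,j$. Close a block as soon as one of the following holds, tested in this order:

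(a) $\sum_{l=i}^j(1-\mu_l)>\eta$;

(b) $j=K-1$;

(c) step $j+1$ is not idle.

For any block with $j>i$, Lemma 6, (22), and (23) give $\delta_j\ge\varphi\Gamma_i^2/(4Lw_i^2)$, whereas $\delta_i\le\gamma\Gamma_i^2/L$. By (24) and $w_i\ge8$, every block has length at most $C\ln w_i$.

For a block of type (a), (23) gives $W_{j+1}\le e^{-\eta/2}W_i$. So $\Psi_k$ falls by at least $(\eta/2)\ln w_i$ over the block. The total length of these blocks is at most $C$ times (26).

There is at most one block of type (b), and its length is at most $C\ln\bar W$.

A block of type (c) is followed by a productive step, so there are at most $J$ of them. Lemma 6 applies to the pair $(i,j+1)$, and $\delta_{j+1}>\gamma\Gamma_{j+1}^2/L\ge\delta_i/4$. By (24), such a block has length at most $C$.

Altogether, $K\le C(1+J+(1+S)\ln\bar W)$. Since $(1+S)\ln(4+2J)\le(1+S)^2+4+2J$, the lemma follows. ∎

**Theorem 8.** *Let $f$ be convex and bounded below, with an $L$-Lipschitz gradient on $\mathbb R^n$, where $L\ge1$. Let $0\le t_k\le\min\{1,\|g_k\|^2\}$ and $0<\varepsilon<\Delta$. If $\mathcal M$ has finite diameter $D$, the number of iterates of Algorithm 2 with $f_k-f^*>\varepsilon$ is at most*
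$$C\Big(1+\Delta^2+\frac{LD^2}{\varepsilon}\Big). \tag{27}$$
*If $\|g(x)\|^2\ge2\theta(f(x)-f^*)$ on $\mathcal M$ for some $\theta>0$, and in particular if $f$ is uniformly convex with modulus $\theta$, this number is at most*
$$C\Big(1+\Delta^2+\frac L\theta\ln\frac\Delta\varepsilon\Big). \tag{28}$$
*Here $C$ depends only on $\omega$ and $\varphi$.*

*Proof.* The sequence $\Delta_k=f_k-f^*$ is decreasing, and $\Delta_{k+1}\le\Delta_k-\omega\gamma\Gamma_k^2/L$ at a productive step. Let $\Delta_K>\varepsilon$, and let $J$ be as in Lemma 7.

In the first case, $G_j\ge\Delta_j/D$ for all $j$, so $\Gamma_k\ge\Delta_k/D$. Each productive step increases $1/\Delta_k$ by at least $\omega\gamma/(LD^2)$. Thus $J\le LD^2/(\omega\gamma\varepsilon)$.

In the second case, $\Gamma_k^2\ge2\theta\Delta_k$, so $J\le L\ln(\Delta/\varepsilon)/(2\omega\gamma\theta)$. Lemma 7 gives both bounds. ∎

Apart from the term $\Delta^2$, which does not depend on $\varepsilon$, these are the classical bounds for steepest descent.

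## 4. Worst-Case Test Functions

This section shows that both orders in (19) are attained. We first prescribe the iterates and then interpolate a function through them, in the manner of Cartis, Gould, and Toint [20]. Here the function must also reject every longer trial step of Algorithm 1. The next lemma keeps the trial points away from the iterates. It adapts the classical nested-interval argument for lacunary sequences; see [21].

**Lemma 9.** *There are $\vartheta\in[1/3,2/3]$ and $h\in(0,1/10)$, depending only on $\varphi$, with the following property. If $u<u'$ are consecutive points of $\Lambda=\mathbb Z\cup(\mathbb Z+\vartheta)$, then*
$$\operatorname{dist}\big(u+\varphi^{-j}(u'-u),\Lambda\big)\ge h\qquad\text{for all integers } j\ge1. \tag{29}$$

*Proof.* It suffices to keep the following affine functions of $\vartheta$ at distance at least $h$ from $\mathbb Z$:
$$\varphi^{-j}\vartheta,\quad(\varphi^{-j}-1)\vartheta,\quad\vartheta+\varphi^{-j}(1-\vartheta),\quad\varphi^{-j}(1-\vartheta)\qquad(j\ge1).$$
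Their absolute slopes are bounded away from zero. Each interval $(X,2X]$ contains at most $B=B(\varphi)$ of these slopes, counted with multiplicity. Choose $Q=2^b\ge8$ so large that $2Bb<Q$ and all absolute slopes exceed $3/(2Q)$. Put $h=1/(4Q^2)$ and $I_0=[1/3,2/3]$.

Given $I_i$, split it into $Q$ equal closed parts. Consider the at most $Bb$ functions whose absolute slope $a$ satisfies $1/(2Q)<a|I_i|\le1/2$. On $I_i$, each of them comes closer than $h$ to at most one integer. It does so on an interval of length at most $2h/a<|I_i|/Q$, which meets at most two parts. Let $I_{i+1}$ be a part that meets none of these intervals.

Every function is considered at some stage, so the common point $\vartheta$ of the $I_i$ has the required property. ∎

From now on, $t_k=t_k^*$ or $t_k=T\|g_k\|^q$ with $T>0$. The letter $C$ denotes constants that depend only on $\omega,\varphi,\nu$.

A *formal run* consists of $x_0=0$, nonzero vectors $g_k$, and numbers $\alpha_k\in\{1,\varphi,\varphi^2,\dots\}$. The vectors $d_k$ and $x_{k+1}$ are computed from (2) and (4), and we require $\sigma_k<1$. Identities (11) and (12) hold for formal runs. The *trial points* of step $k$ are the points $x_k+\varphi^{-j}s_k$ with $j\ge1$ and $\varphi^{-j}\alpha_k\le1$.

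For a fixed unit vector $\mathbf e$, put $\xi_k=\mathbf e^Tx_k$ and $p_k=1/(\mathbf e^Tm_k)$. Then $\delta_k=p_k(\xi_{k+1}-\xi_k)$.

**Lemma 10.** *Let $0<\varepsilon\le1$ and $\ell=\varepsilon^{1/\nu}$. Suppose that a formal run with steps $0,\dots,M$ has the following properties:*

*(i) $2\varepsilon\le G_k\le C\varepsilon$, $\ 0<p_M\le\dots\le p_0\le C\varepsilon$, and $p:=p_M\le\varepsilon$;*

*(ii) $\xi_{k+1}-\xi_k\ge\ell/3$ for $k\le M$, and $\sum_{k\le M}\delta_k\le C$;*

*(iii) every trial point $z$ satisfies $\mathbf e^Tz<\xi_{M+1}$ and $|\mathbf e^Tz-\xi_i|\ge h\ell$ for all $i\le M+1$.*

*Then there is a function $f$ with bounded level sets, satisfying (18) with $L\le C$ and having $\Delta\le C$, for which $N(\varepsilon)\ge p^{-1-1/\nu}$.*

*Proof. Extension of the run.* Put $\ell'=p^{1/\nu}$ and $K=M+1+\lceil p^{-1-1/\nu}\rceil$. For $M\le k<K$, take $g_{k+1}=\sigma_kg_k$ with $\sigma_k$ slightly less than $1$. Then $c_k=1$, and (11) gives
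$$d_{k+1}=-g_{k+1}+\frac{t_{k+1}\delta_k\sigma_k}{1-\sigma_k}\,m_k.$$
As $\sigma_k\uparrow1$, the parameter $t_{k+1}$ tends to a positive limit. Hence $m_{k+1}\to m_k$, and $\mathbf e^Td_{k+1}$ tends continuously to $+\infty$.

There are therefore values of $\sigma_k$ arbitrarily close to $1$ for which $\varphi^j\mathbf e^Td_{k+1}$ equals a prescribed positive number for some integer $j\ge0$. Taking $\alpha_{k+1}=\varphi^j$, we make $\xi_{M+1},\dots,\xi_K$ consecutive points of $\xi_{M+1}+\ell'\Lambda$. At the same time we arrange that
$$g_k=g_M+o(1),\qquad m_k=m_M+o(1),\qquad p_k=p+o(1)\qquad(M<k\le K).$$
Here $o(1)$ denotes quantities that can be made uniformly as small as we wish, with the first $M+1$ steps fixed. In particular, $G_k\ge\varepsilon$ for $k\le K$, and $\sum_{k<K}\delta_k\le C$.

Put $r_k=h\ell/2$ for $k\le M$ and $r_k=h\ell'/2$ for $k>M$. The intervals $[\xi_k-r_k,\xi_k+r_k]$ are disjoint. By (iii) and Lemma 9, none of them contains $\mathbf e^Tz$ for a trial point $z$.

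*A background function.* We repeatedly use the following fact: a map that is bounded by $Cr^\nu$ and Lipschitz with constant $Cr^{\nu-1}$ is $\nu$-Hölder with constant $2C$.

Let $F:\mathbb R\to\mathbb R$ be continuous, with $F(\xi_0)=0$ and slope $-\omega p_k$ on $[\xi_k,\xi_{k+1}]$ for $k<K$, and constant on each side of $[\xi_0,\xi_K]$. Obtain $\tilde F\in C^1$ by replacing $F$ on each $[\xi_k-r_k,\xi_k+r_k]$ with the parabola tangent to it at both ends. The slopes adjacent to $\xi_k$ have size at most $Cr_k^\nu$, so
$$|\tilde F'(\xi_k)|\le Cr_k^\nu,\qquad|\tilde F(\xi_k)-F(\xi_k)|\le Cr_k^{1+\nu}.$$
The fact above applies to $\tilde F'$ with $r=\ell$ to the left of $\xi_{M+1}-r_{M+1}$, and with $r=\ell'$ to the right. Thus $\tilde F'$ is $\nu$-Hölder with constant $C$.

Let $v=g_M+p\mathbf e$, so that $v^Tm_M=0$ and $\|v\|\le C\ell^\nu$. Let $\mathcal L$ be the segment that starts at $x_{M+1}$, runs along $m_M$, and ends where $\mathbf e^Tx=\xi_K$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define
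$$H(x)=\chi\big(\operatorname{dist}(x,\mathcal L)^2/r_0^2\big)\,v^T(x-x_{M+1}),\qquad\hat f(x)=\tilde F(\mathbf e^Tx)+H(x).$$
The squared distance to $\mathcal L$ has a $2$-Lipschitz gradient, and $|v^T(x-x_{M+1})|\le\|v\|\operatorname{dist}(x,\mathcal L)$. Hence $|H|\le C$, and the fact above applies to $\nabla H$ with $r=\ell$.

By (ii) and (iii), $H$ vanishes near $x_0,\dots,x_M$ and at the trial points of steps $0,\dots,M$. For $k>M$, the point $x_k$ lies within $o(1)$ of $\mathcal L$, so $H(x_k)=o(1)$ and $\nabla H(x_k)=v$.

A trial point of a step $k>M$ has the form $z=x_k+(\mathbf e^Tz-\xi_k)p_km_k$. If $\mathbf e^Tz>\xi_K+r_0$, then $H(z)=0$. Otherwise $v^T(z-x_{M+1})=o(1)$. So $H(z)=o(1)$ at all trial points.

*Interpolation.* Put $b_k=F(\xi_k)-p\ell'-\hat f(x_k)$ and $v_k=g_k-\nabla\hat f(x_k)$. Then $|b_k|\le Cr_k^{1+\nu}$ and $\|v_k\|\le Cr_k^\nu$. For $k>M$, the second bound uses $g_k-v=-p\mathbf e+o(1)$. Let $R$ exceed the norms of all iterates and trial points, and set
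$$f(x)=\hat f(x)+\sum_{k=0}^K\chi\Big(\frac{\|x-x_k\|^2}{r_k^2}\Big)\big(b_k+v_k^T(x-x_k)\big)+\max\{\|x\|-R,0\}^{1+\nu}. \tag{30}$$
The terms of the sum have disjoint supports, and each has a $\nu$-Hölder gradient with constant $C$. The gradient of the last term is $\nu$-Hölder with a constant independent of $R$. So (18) holds with $L\le C$. The level sets are bounded, and $\Delta\le\omega\sum_{k<K}\delta_k+C\le C$.

We have $\nabla f(x_k)=g_k$ and $f(x_k)=F(\xi_k)-p\ell'$. Therefore $f(x_{k+1})=f(x_k)-\omega\delta_k$, and $\alpha_k$ passes the test of Algorithm 1.

Let $z=x_k+\lambda m_k$ be a trial point of step $k$. Since $p_l\le p_k+o(1)$ for $l\ge k$, and $F$ is constant beyond $\xi_K$,
$$f(z)=F(\mathbf e^Tz)+o(1)\ge F(\xi_k)-\omega\lambda+o(1)>f(x_k)-\omega\lambda.$$
So every trial point is rejected. Algorithm 2 reproduces the formal run, and $N(\varepsilon)>K$. ∎

**Theorem 11.** *Fix $\omega\in(0,1/2)$, $\varphi\in(0,1)$, and $\nu\in(0,1]$. There is a constant $C$ with the following property. In each case below and for every sufficiently small $\varepsilon>0$, there is $f:\mathbb R^4\to\mathbb R$ with bounded level sets, satisfying (18) with $L\le C$ and having $\Delta\le C$, on which Algorithm 2 started at $x_0=0$ satisfies the stated bound.*

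*(a) For $t_k=t_k^*$, and for $t_k=T\|g_k\|^2$ with $T>0$,*
$$N(\varepsilon)\ge C^{-1}\varepsilon^{-(1+1/\nu)(2+1/\nu)}.$$

*(b) For $t_k=T\|g_k\|^q$ with $0<T\le1$ and $0\le q<2$,*
$$N(\varepsilon)\ge\exp(T\varepsilon^{q-2}/3).$$

*Proof.* (a) Regard $\mathbb R^4$ as the product of two planes, numbered $0$ and $1$, and let $\mathbf e=(1,0,1,0)/\sqrt2$. Put $M=\lceil\varepsilon^{-2-2/\nu}\rceil$ and $m_{-1}=0$. Take $g_k=-G_ku_k$, where $G_k\ge2\varepsilon$ and $u_k$ is a unit vector in plane $k\bmod2$ that is orthogonal to $m_{k-1}$. Then all $c_k$ and $\sigma_k$ vanish, and (11) and (12) give
$$P_k=G_k^2,\qquad m_k=m_{k-1}+u_k/G_k,\qquad d_k=G_k^2m_{k-1}+G_ku_k. \tag{31}$$

Let $u_0$ and $u_1$ be $(1,0)$ in their planes. For $k\ge2$, let $(X,Y)$ be the component of $m_{k-1}$ in plane $k\bmod2$. Take $u_k$ along $(Y,-X)$ if $Y\ge0$, and along $(-Y,X)$ otherwise. By induction, $X$ stays positive and never decreases, and $|Y|\le1/(2\varepsilon)$. In particular, $\mathbf e^Tu_k\ge0$, and $p_k$ is nonincreasing.

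Choose $G_0\in[2\varepsilon,2\varepsilon/\varphi]$, and then $G_k\in[G_0,G_0/\varphi]$ for $1\le k<M$, as follows. By (31), as $G_k$ runs through its interval, $\mathbf e^Td_k$ stays above $\ell$ and grows continuously by a factor of at least $1/\varphi$. So $G_k$ and $\alpha_k$ can be chosen to make $\xi_0,\dots,\xi_M$ consecutive points of $\ell\Lambda$.

Finally, take $G_M=2G_0/\varphi$ and $\alpha_M=1$. Then $\mathbf e^Td_M\ge4\mathbf e^Td_k\ge4\ell$ for $k<M$. Every trial point therefore has $\mathbf e^Tz\le\xi_{M+1}-3\ell$, and Lemma 9 gives (iii).

By orthogonality, $\|m_k\|^2=\sum_{i\le k}G_i^{-2}$. Since $\mathbf e^Tm_k\ge1/(\sqrt2G_0)$,
$$\|m_k\|\le\sqrt2\,\mathbf e^Tm_k+1/\varepsilon\le C\,\mathbf e^Tm_k.$$
Thus $p_k\le C\varepsilon/\sqrt{k+1}$. Consequently,
$$\sum_{k\le M}\delta_k\le C\varepsilon\ell\sqrt M+G_M^2\le C,\qquad p\le C\varepsilon^{2+1/\nu}.$$
So (i) and (ii) hold for small $\varepsilon$, and Lemma 10 proves (a).

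(b) Let $\mathbf e_1,\dots,\mathbf e_4$ be the standard basis, and let $\mathbf e=\mathbf e_1$. Put $M=\lceil\varepsilon^{-2}\rceil+2$ and $G=2\varepsilon\le1$. Take $G_k=G$ and $\alpha_k=1$ for all $k\le M$. Then there are no trial points, and $t_k=t:=TG^q\le1$.

Start with $g_k=-G\mathbf e_{k+1}$ for $k=0,1,2$. For these indices $P_k=G^2$ and $p_k=G$, and $m_2=(1,1,1,0)/G$.

Let $m_k'$ be the projection of $m_k$ onto $\mathbf e^\perp$. Suppose, for some $k\ge2$, that
$$g_k\perp\mathbf e,\qquad\|m_k'\|^2\ge2/G^2,\qquad G^2\le P_k\le4G^2.$$
The projection of $m_k$ onto the plane $\{\mathbf e,g_k\}^\perp$ has length at least $1/G$. So this plane contains a vector $g_{k+1}$ of norm $G$ with $\sigma_k=1/2$. We have $c_k=0$ and $\tau_k=tP_k/G^2\ge t$. By (11) and (12),
$$P_{k+1}=2G^2+\frac{tP_k}2\in[G^2,4G^2],\qquad\mu_k=1+\frac{\tau_k}{4+\tau_k}\ge1+\frac t5,$$
$$\|m_{k+1}'\|^2=\frac1{G^2}+\mu_k^2\Big(\|m_k'\|^2-\frac1{4G^2}\Big)\ge\|m_k'\|^2,\qquad p_{k+1}=\frac{p_k}{\mu_k}.$$
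Thus the construction continues up to $k=M$.

We have $\xi_{k+1}-\xi_k=P_k/p_k\ge G\ge\ell$ and $\sum_{k\le M}\delta_k\le4G^2(M+1)\le C$. Since $\ln(1+t/5)\ge t/6$,
$$p\le2\varepsilon\exp(-T\varepsilon^{q-2}/6).$$
Lemma 10 applies for small $\varepsilon$ and gives $N(\varepsilon)\ge p^{-2}$, which proves (b). ∎

The convention $\beta_{k+1}=0$ is never used along the constructed iterates. Also $g_{k+1}^Tg_k\ge0$ along them, so the lower bounds hold for the coefficient of [8] as well, when it is combined with Algorithm 1.

## 5. Conclusion

With the coefficient set to zero at nonpositive denominators, the EDL method satisfies the conclusion of the main theorem of [5] for every continuously differentiable function with a bounded level set. For Lipschitz gradients, its worst-case iteration count has the exact order $\varepsilon^{-6}$. This is worse than the order of safeguarded methods such as [13], but it is polynomial. With the customary values $t=0.1$ or $t=1$ in the same algorithm, the count is exponential in $\varepsilon^{-2}$. On the convex classes of Theorem 8, the method attains the rates of steepest descent.

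All bounds count iterations, and hence gradient evaluations. They do not bound the number of backtracking trials. Whether the lower limit in Theorem 4 can be replaced by a limit for nonconvex functions is not settled here.
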